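\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\mathbf}
\newcommand{\mX}{{\bs X}}
\newcommand{\mJ}{{\bs J}}
\newcommand{\mI}{{\bs I}}
\newcommand{\mP}{{\bs P}}
\newcommand{\mD}{{\bs D}}
\newcommand{\mPhi}{{\bs \Phi}}
\newcommand{\vw}{{\bs w}}
\newcommand{\vx}{{\bs x}}
\newcommand{\vy}{{\bs y}}
\newcommand{\vz}{{\bs z}}
\newcommand{\vs}{{\bs s}}
\newcommand{\vS}{{\bs S}}
\newcommand{\vu}{{\bs u}}
\newcommand{\vv}{{\bs v}}
\newcommand{\vh}{{\bs h}}
\newcommand{\vp}{{\bs p}}
\newcommand{\vr}{{\bs r}}
\newcommand{\vf}{{\bs f}}
\newcommand{\vb}{{\bs b}}
\newcommand{\vd}{{\bs d}}
\newcommand{\ve}{{\bs e}}
\newcommand{\val}{{\boldsymbol\alpha}}
\newcommand{\vbe}{{\boldsymbol\beta}}
\newcommand{\vxi}{{\boldsymbol\xi}}
\newcommand{\vDe}{{\boldsymbol\Delta}}
\newcommand{\tw}{{\widetilde{\bs w}}}
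\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}

\begin{document}

\title{A Cube-Root Law, up to Logarithms, for the Transient of the Scheduled $\ell_1$-RLS with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_1$-RLS adds one sign term per sample to the recursive least-squares update. We determine how fast it can identify a $k$-sparse system with $L$ taps when its regularization parameter may vary with time. The system has unit norm, the noise is Gaussian with fixed variance, and the regressors are either independent white Gaussian vectors or a tapped delay line with Gaussian autoregressive input. We take $L$ large, $k\le L^{0.48}$, and an initial gain of at least $L$. If the squared weight error must stay below $\Lambda\in[2,L]$ during the transient, the number of samples needed to halve the error is $k+(L/\Lambda)^{1/3}$, up to a power of $\ln L$. The lower bound holds for every rule that sets the parameter from past data. The upper bound is attained by a schedule that does not depend on the data. The unmodified recursion can therefore identify a sparse system from $k$ times a power of $\ln L$ samples, at the price of a large error peak when $k$ is small.
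\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ong} impulse responses with few active taps arise in echo cancellation and channel estimation. The recursive least-squares (RLS) estimate lies in the span of the regressors seen so far, so it needs of the order of $L$ samples to identify $L$ taps. The batch LASSO needs only of the order of $k\ln L$ samples when $k$ taps are active~\cite{BRT}. A main purpose of sparse adaptive filters is to close this gap in real time.

Some online algorithms do so by thresholding or by homotopy~\cite{Babadi,Angelosante,Garrigues}. The $\ell_1$-RLS~\cite{Eksioglu,EksiogluTanc} only adds a sign term to the RLS update, with a regularization parameter that may be reset at each sample~\cite{EksiogluTanc}. Gao \emph{et al.}~\cite{Gao} rewrote this recursion in a compact form and derived models of its transient. Their models replace the sample correlation matrix by its mean and treat the weight errors as Gaussian. They do not apply when there are far fewer samples than taps, which is where a gain in convergence speed would have to appear.

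In that regime the $\ell_1$-RLS is a projected subgradient method, limited to one iteration per sample. The batch method is known as zero-point attracting projection. Its convergence was proved in~\cite{Wang}, and a sequential version with variable step size was proposed in~\cite{You}. For sharp problems, standard subgradient theory~\cite{Goffin,Davis} bounds the number of iterations by the squared ratio of the Lipschitz constant to the sharpness constant. With $N$ samples, the first is $\sqrt L$ and the second is at most of order $\sqrt N$. This theory thus gives no guarantee before $N\approx\sqrt L$.

In this paper, we show that the recursion can be exponentially faster than that, and we find what the speed costs. For Gaussian inputs, large initial gain, and $N$ between $k$ times a power of $\ln L$ and $L^{0.49}$, a deterministic schedule identifies the system at time $N$ with a peak squared error of order $1+L/N^3$, up to logarithms. No rule based on past data does better, up to logarithms. The proof uses neither the independence assumption nor a Gaussian model of the weights.

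Several ingredients have precedents. Occasional long steps accelerate smooth gradient descent~\cite{Grimmer,Altschuler}. Signs of Gaussian projections preserve a direction on average~\cite{PlanVershynin}. Each inactive tap behaves as a sigma-delta modulator, whose error tends to be uniformly distributed~\cite{Gray}. Our last step is the usual restricted-isometry argument for iterative thresholding~\cite{FoucartRauhut}. The new element is a sequence of sign steps that carries out one long thresholded gradient step.

\textit{Notation:} We write $\ell=\ln L$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\vx\|_\av=\|\vx\|/\sqrt L$. The $j$-th entry of $\vx$ is $[\vx]_j$. Absolute values, inequalities, addition of a scalar, $\sgn$, and $\soft_c(x)=\sgn(x)(|x|-c)_+$ act entrywise, with $\sgn(0)=0$. The reduction of $x$ modulo $2\eta$ to $[-\eta,\eta)$ is $\langle x\rangle_\eta$, and $g$ is a standard Gaussian variable. Constants $c,C>0$ depend only on the input model, the noise variance, and the exponent $b$ of Theorem~\ref{th:up}. The length $L$ is sufficiently large. We write $\tO(x)$ for a quantity bounded by $\ell^Cx$, and $o^*(x)$ for one whose ratio to $x$ decays faster than every power of $1/\ell$, uniformly in time. A set of taps is \emph{thin} if it contains a fraction $o^*(1)$ of them, and \emph{rare} if the fraction is at most $L^{-c}$.

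\section{The Problem and $\ell_1$-RLS Algorithm}

We observe $y_n=\vx_n^\top\vw^\star+z_n$ for $n\ge1$, where $\vw^\star\in\R^L$ is unknown. Let $0<\lambda<1$ be the forgetting factor and $\varepsilon>0$ the initial gain. Set $\mPhi_0=\varepsilon^{-1}\mI$, $\mPhi_n=\lambda\mPhi_{n-1}+\vx_n\vx_n^\top$ and $\mP_n=\mPhi_n^{-1}$. In the form given in~\cite{Gao}, the $\ell_1$-RLS with regularization parameters $\delta_n\ge0$ is
\begin{equation}\label{eq:alg}
\vw_n=\vw_{n-1}+e_n\mP_n\vx_n-\delta_n(1-\lambda)\mP_n\vs_{n-1},\qquad \vw_0=\bs 0,
\end{equation}
where $e_n=y_n-\vx_n^\top\vw_{n-1}$ and $\vs_n=\sgn(\vw_n)$. Choosing the $\delta_n$ is the same as choosing the \emph{steps}
\[
\eta_n=\varepsilon(1-\lambda)\lambda^{-n}\delta_n .
\]

Fix a horizon $N$. Let $\mX$ be the $N\times L$ matrix with rows $\vx_n^\top$, and let $\vy,\vz\in\R^N$ collect the outputs and the noise. Let $\mJ_n$ be the projection of $\R^N$ onto its first $n$ coordinates, and put $\vS_n=\sum_{i\le n}\eta_i\vs_{i-1}$. Equation~\eqref{eq:alg} gives $\mPhi_n\vw_n=\lambda\mPhi_{n-1}\vw_{n-1}+y_n\vx_n-\delta_n(1-\lambda)\vs_{n-1}$. Multiplying by $\varepsilon\lambda^{-n}$ and summing over time, we obtain
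\begin{equation}\label{eq:dual}
\vw_n=\mX^\top\val_n-\vS_n,\qquad \mJ_n(\vy-\mX\vw_n)=\mD_n\val_n,\qquad \val_n=\mJ_n\val_n,
\end{equation}
where $\mD_n=\varepsilon^{-1}\mathrm{diag}(\lambda,\dots,\lambda^n,0,\dots,0)$. With $\vbe_n=\val_n-\val_{n-1}$, one iteration is a sign step followed by a correction in the span of the regressors:
\begin{equation}\label{eq:two}
\vv_n=\vw_{n-1}-\eta_n\vs_{n-1},\qquad \vw_n=\vv_n+\mX^\top\vbe_n .
\end{equation}

\section{Transient Performance Limits of $\ell_1$-RLS}

Let $\tw_n=\vw_n-\vw^\star$. We make two assumptions, both on the data.

A1: The vector $\vw^\star$ has at most $k$ nonzero entries, and $\|\vw^\star\|\le1$. The noise is zero-mean, white and Gaussian, with fixed variance $\sigma_z^2>0$, and is independent of the input.

A2: Either (I) the $\vx_n$ are independent $\mathcal N(\bs 0,\mI)$ vectors, or (D) $\vx_n=[x_n,\dots,x_{n-L+1}]^\top$, where $(x_n)$ is a fixed stable, stationary, zero-mean Gaussian autoregressive process. We set $\varrho=\ell$ in case (I) and $\varrho=\ell^4$ in case (D).

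\begin{theorem}\label{th:up}
Assume A1--A2 and fix $b>0$. There is a constant $C$ with the following property. Let $\ell^C\le N\le L^{0.49}$, $0<\lambda<1$ and $\varepsilon\ge L$. There is a deterministic schedule $\delta_1,\dots,\delta_N\ge0$, which depends neither on $k$ nor on $\vw^\star$, such that whenever $N\ge Ck\varrho$, with probability at least $1-L^{-10}$,
\begin{align}
\|\tw_N\|&\le \mathcal E:=C\sqrt{k\varrho/N}+\ell^{-b},\label{eq:final}\\
\max_{n\le N}\|\tw_n\|&\le\|\vw^\star\|+\mathcal E+\ell^C\sqrt{L/N^3}.\label{eq:peak}
\end{align}
\end{theorem}

\begin{theorem}\label{th:low}
Assume A1--A2 with $\|\vw^\star\|=1$. Let $1\le N\le L^{0.49}$, $0<\lambda<1$ and $\varepsilon>0$. Let each $\delta_n\ge0$ be any function of $\vw^\star$ and of the data before time $n$. With probability at least $0.9$,
\[
\|\tw_N\|\le\frac12\quad\Longrightarrow\quad\max_{n\le N}\|\tw_n\|^2\ge\frac{cL}{N^2(N+k)} .
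\]
\end{theorem}

Consider the rules that set $\delta_n$ from the data before time $n$. Let $N_{\min}(k,L,\Lambda)$ be the least $N$ for which some such rule achieves $\|\tw_N\|\le1/2$ and $\max_{n\le N}\|\tw_n\|^2\le\Lambda$ with probability at least $3/4$, for each $k$-sparse unit vector $\vw^\star$.

\begin{corollary}\label{cor}
Assume A1--A2, $\varepsilon\ge L$, $1\le k\le L^{0.48}$ and $2\le\Lambda\le L$. Then
\[
c\big[k+(L/\Lambda)^{1/3}\big]\le N_{\min}(k,L,\Lambda)\le\ell^C\big[k+(L/\Lambda)^{1/3}\big].
\]
\end{corollary}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:up}. For the lower bound, suppose first that $N\le k/4$. Draw $\vw^\star$ uniformly from the unit sphere of a fixed $k$-dimensional coordinate subspace. By Markov's inequality, its component in the kernel of $\mX$ restricted to that subspace has norm above $1/2$ with probability at least $2/3$. Reversing this component preserves both the law of $\vw^\star$ and the data. Every rule therefore fails with probability at least $1/3$. Hence $N_{\min}>k/4$, and Theorem~\ref{th:low} gives $\Lambda\ge cL/N_{\min}^3$.
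\end{IEEEproof}

\subsection{Properties of the Regressors}

Almost surely, no entry of $\vw_n$ vanish for $n\ge1$. Indeed, given the input and the earlier noise, $[\vw_n]_j$ is affine in $z_n$ with slope $[\mP_n\vx_n]_j$. This slope is a rational function of the input, and it is nonzero for a suitable impulse. Thus $\vs_n\in\{\pm1\}^L$ for $n\ge1$.

In case (D), the columns of $\mX$ share a covariance matrix with spectrum in $[c,C]$. We multiply $\mX$, $\vy$ and $\vz$ by its inverse Cholesky factor, transform $\val_n$ accordingly, and keep the same names. Since the factor is lower triangular, \eqref{eq:dual} and~\eqref{eq:two} remain true with $0\preceq\mD_n\preceq(C/\varepsilon)\mJ_n$. In both cases, each column $\vxi_j$ of $\mX$ is now $\mathcal N(\bs 0,\mI_N)$.

Let $B$ be a power of two within a factor two of $C_0\sqrt\varrho$, where $C_0$ is a large constant. Define
\[
\nu=L^{-1/300},\qquad \bar k=\lceil N/B^2\rceil,\qquad \|\vh\|_\star=\|\vh\|+\|\vh\|_1/\sqrt{\bar k}.
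\]
The next lemma is proved in Appendix~\ref{app:reg}. Its bounds are uniform, so they apply to vectors produced by the algorithm.

\begin{lemma}\label{lem:reg}
Let $\ell^6\le N\le L^{0.49}$. With probability at least $1-L^{-10}$, the following hold.

(E1) $\|\mX\mX^\top/L-\mI\|\le\nu$.

(E2) For every unit vector $\vd$ and interval $U$, the set $\mathcal T=\{j:\vxi_j^\top\vd\in U\}$ satisfies
\[
\big||\mathcal T|/L-\Pr(g\in U)\big|\le\nu,\qquad
\Big\|L^{-1}\sum_{j\in\mathcal T}\vxi_j-\E\{g1_U(g)\}\vd\Big\|\le\nu .
\]

(E3) If $\ell\le\|\val\|/\eta\le L^2$, $x\in\R$, and $U\subset[-\eta,\eta)$ is an interval, then $\mathcal T=\{j:\langle\vxi_j^\top\val+x\rangle_\eta\in U\}$ satisfies $|\mathcal T|/L=|U|/(2\eta)+o^*(1)$ and $\|\sum_{j\in\mathcal T}\vxi_j\|=o^*(L)$.

(E4) For $N/2\le n\le N$ and every $2\bar k$-sparse $\vh$, we have $\big|\|\mJ_n\mX\vh\|^2-n\|\vh\|^2\big|\le N\|\vh\|^2/8$.

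(E5) $\|\vz\|\le C\sqrt N$. For $N/2\le n\le N$, we have $\|\mX^\top\mJ_n\vz\|_\infty\le B\sqrt N$, and $\vz^\top\mJ_n(\vz-\mX\vh)\ge cN$ whenever $\|\vh\|_\star\le2$.
\end{lemma}

We record some consequences. Sort the entries of $\vh$ by magnitude into blocks of size $\bar k$. The block norms sum to at most $\|\vh\|_\star$, so $\|\mX\vh\|\le2\sqrt N\|\vh\|_\star$. Next, if the $\bar k$ largest entries of a vector $\ve$ have norm at most $M$, then
\begin{equation}\label{eq:top}
|\ve|\le M/\sqrt{\bar k}+\vp,\qquad \vp\ge0\text{ is $\bar k$-sparse},\qquad\|\vp\|_\star\le2M .
\end{equation}
By (E4), this applies to $\mX^\top\vbe$ with $M=2\sqrt N\|\vbe\|$. For every $\vbe$, there is thus a $\bar k$-sparse vector $\vp(\vbe)\ge0$ with
\begin{equation}\label{eq:split}
|\mX^\top\vbe|\le2B\|\vbe\|+\vp(\vbe),\qquad\|\vp(\vbe)\|_\star\le4\sqrt N\|\vbe\|.
\end{equation}
In particular, for any set $\mathcal T$ and any numbers $|c_j|\le1$,
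\begin{equation}\label{eq:sum}
\Big\|\sum_{j\in\mathcal T}c_j\vxi_j\Big\|\le2B|\mathcal T|+4N .
\end{equation}
Finally, \eqref{eq:dual} reads $(\mJ_n\mX\mX^\top+\mD_n)\val_n=\mJ_n(\vy+\mX\vS_n)$. Since $\vs_0=\bs 0$, (E1) gives
\begin{equation}\label{eq:alpha}
\|\val_n\|\le C\Big(\|\mJ_n\vy\|/L+\sum_{2\le i\le n}\eta_i\Big).
\end{equation}

\subsection{Lower Bound on the Error Peak}

\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
Apply Lemma~\ref{lem:reg} with the horizon $\lfloor L^{0.49}\rfloor$. By Markov's inequality, $\|\mJ_N\mX\vw^\star\|+\|\mJ_N\vy\|\le C\sqrt N$ with probability at least $0.95$. If $\|\tw_N\|\le1/2$, then \eqref{eq:dual} and~\eqref{eq:alpha} yield
\[
\tfrac12\le\vw_N^\top\vw^\star\le CN/L+C\sqrt{N+k}\sum_{2\le n\le N}\eta_n .
\]
Hence $\eta_n\ge c/(N\sqrt{N+k})$ for some $n\ge2$.

By (E2), $L^{-1}\sum_j|\vxi_j^\top\vd|\le\sqrt{2/\pi}+2\nu$ for every unit vector $\vd$. Together with (E1), this shows that the projection of any $\vs\in\{\pm1\}^L$ onto the row space of $\mX$ has norm at most $0.82\sqrt L$. Equation~\eqref{eq:two} then gives $\|\vw_n-\vw_{n-1}\|\ge\eta_n\sqrt L/2$. One of $\|\tw_n\|$ and $\|\tw_{n-1}\|$ is therefore at least $\eta_n\sqrt L/4$.
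\end{IEEEproof}

\subsection{A Schedule Attaining the Bound}

Let $G$ be the largest power of two not exceeding $\ell^{1/20}$, and let $\theta$ be the largest power of two not exceeding $B^{-7}\ell^{-b}$. Let $\zeta_1,\dots,\zeta_T$ be the sequence
\[
\underbrace{1,\dots,1}_{G\text{ times}},\quad \tfrac12,\tfrac14,\dots,\tfrac1G,\quad
\underbrace{\tfrac1G,\dots,\tfrac1G}_{G^7\text{ times}},\quad \tfrac1{2G},\tfrac1{4G},\dots,\theta .
\]
Then $T\le\sqrt\ell$ and $\sum_i\zeta_i\le2G^6$. Consider the scalar recursion
\begin{equation}\label{eq:scalar}
F_1(g)=\sgn(g),\qquad A_i=\E\{gF_i(g)\},\qquad F_{i+1}(g)=F_i(g)+\zeta_{i+1}\sgn\big(A_ig-F_i(g)\big),
\end{equation}
and put $A=A_T\le2G^6$. Each $F_i$ is odd and piecewise constant, with $\tO(1)$ pieces. The next lemma is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
We have $A_i\ge1/2$ for all $i\le T$. Apart from $\tO(1)$ values of $g$, we have $|Ag-F_T(g)|\le3\theta/2$ for $|g|\le G$.
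\end{lemma}

The largest step is $a=\ell^{c_1}N^{-3/2}$, with $c_1$ chosen below. The smallest positive step $\mu$ is the number of the form $2^{-j}a$ in $[\ell^{1/4}\sqrt N/L,\,2\ell^{1/4}\sqrt N/L)$. One period of the schedule consists of five parts.
\begin{enumerate}
\item \emph{Burst:} the steps $a\zeta_1,\dots,a\zeta_T$.
\item \emph{Shrinkage:} $\lceil C_1AB/\theta\rceil$ steps of size $\theta a$, where $C_1\ge24$ is a large constant. Their sum is denoted by $H$.
\item \emph{Descent:} $17B^3$ steps of each of the sizes $\theta a/2,\theta a/4,\dots,2B^3\mu$.
\item \emph{Probe:} $17B^9$ steps of size $\mu$.
\item Two steps of size $a$.
\end{enumerate}
The descent has at most $2\ell$ sizes whenever $a\le1$. We can therefore fix $c_1\ge4$ so that the period length satisfies $P\le\ell^{c_1-2}$, and we require $N\ge\ell^{c_1+2}$. Let $I=\lfloor N/(2P)\rfloor$. The schedule sets $\eta_n=0$ up to time $t_0=N-IP+2\ge N/2$ and then repeats the period. If $t_i$ is the time at which the $i$-th probe ends, then $t_I=N$. With $\tau=Aa\sqrt N$, we have
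\begin{equation}\label{eq:scales}
\tau\le1/\ell,\qquad I\tau\ge\ell^2/8,\qquad a/\mu\ge L^{0.02}.
\end{equation}

The schedule works as follows. During the probe, the signs of the inactive taps are weakly correlated with the least-squares gradient. Two large steps then cancel on almost all taps, but add up where that gradient is unusually large. These few taps imprint the gradient on all the others, so the third large step applies its sign almost exactly. The rest of the period removes the large oscillation of the inactive taps without undoing the progress of the active ones.

\subsection{Weight Error Behavior Along the Schedule}

Let $\vu_0=\bs 0$. For $i\ge1$, let $\vu_i$ be the result of applying $\soft_{4B^3\mu}$ to the weight vector just before the $i$-th probe. Set $\vh_i=\vu_i-\vw^\star$ and $\vr_i=\mJ_{t_i}(\vy-\mX\vu_i)$. If $\|\vh_i\|_\star\le2$, then (E5) gives
\begin{equation}\label{eq:r}
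c\sqrt N\le\|\vr_i\|\le C\sqrt N,\qquad\vz^\top\vr_i\ge cN .
\end{equation}
The following lemma, proved in Appendix~\ref{app:period}, says that one period acts as a normalized gradient step followed by thresholding.

\begin{lemma}\label{lem:period}
Assume (E1)--(E5), $\varepsilon\ge L$, $k\le\bar k$, and $\|\vh_m\|_\star\le2$ for all $m\le i$. Then $\|\vw_{t_i}-\vu_i\|_\av=\tO(\mu)$. If $i<I$, put $\bar\vu=\vu_i+Aa\mX^\top\vr_i/\|\vr_i\|$. There is a vector $\vp\ge0$ with $\|\vp\|_\star=o(\tau\ell^{-b})$ such that
\begin{equation}\label{eq:period}
|\vu_{i+1}|\le(|\bar\vu|-H/3)_++\vp,\qquad|\vu_{i+1}-\bar\vu|\le2H+\vp .
\end{equation}
Moreover, $\|\vw_n-\vu_i\|_\av=\tO(a)$ for $t_i\le n\le t_{i+1}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:up}]
Work on the event of Lemma~\ref{lem:reg}. The condition $N\ge Ck\varrho$ gives $k\le\bar k$, so $\|\vh_0\|_\star\le2$. Suppose that $\|\vh_m\|_\star\le2$ for $m\le i<I$. Write $t=t_i$ and $\rho=Aa/\|\vr_i\|$. By~\eqref{eq:r}, $c\tau\le\rho N\le C\tau$. We have
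\[
\bar\vu-\vw^\star=(1-\rho t)\vh_i-\rho(\mX^\top\mJ_t\mX-t\mI)\vh_i+\rho\mX^\top\mJ_t\vz .
\]
By (E4) and the block decomposition of $\vh_i$, the $\bar k$ largest entries of $(\mX^\top\mJ_t\mX-t\mI)\vh_i$ have norm at most $N\|\vh_i\|_\star/8$. Then \eqref{eq:top} and (E5) give
\[
|\bar\vu-\vw^\star|\le(1-\rho t)|\vh_i|+\rho\vp'+CABa,\qquad\|\vp'\|_\star\le N\|\vh_i\|_\star/4 .
\]
The constant here does not depend on $C_1$. Choose $C_1$ so that $CABa\le H/3$.

Use the first inequality of~\eqref{eq:period} outside the support $\mathcal K$ of $\vw^\star$, and the second one on $\mathcal K$. This yields
\[
|\vh_{i+1}|\le(1-\rho t)|\vh_i|+\rho\vp'+\vp+3H\bs 1_{\mathcal K}.
\]
Since $t\ge N/2$ and $\|\bs 1_{\mathcal K}\|_\star\le2\sqrt k$, we obtain
\begin{equation}\label{eq:contract}
\|\vh_{i+1}\|_\star\le(1-c\tau)\|\vh_i\|_\star+\tau\big[C\sqrt{k\varrho/N}+o(\ell^{-b})\big].
\end{equation}
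The right-hand side is at most $2$ when $N/(k\varrho)$ is large enough, so the induction continues.

By~\eqref{eq:scales}, $(1-c\tau)^I\le e^{-c\ell^2/8}$. Also $\|\vw_N-\vu_I\|=\tO(\sqrt{N/L})$, which proves~\eqref{eq:final}. Since $\|\vh_0\|_\star\le\|\vw^\star\|+\sqrt{k/\bar k}$, inequality~\eqref{eq:contract} gives $\|\vh_i\|\le\|\vw^\star\|+\mathcal E$ for all $i$. The last claim of Lemma~\ref{lem:period} then proves~\eqref{eq:peak} for $n\ge t_0$. For $n<t_0$, \eqref{eq:alpha} gives $\|\vw_n\|\le C\sqrt{N/L}$.
\end{IEEEproof}

The bounds extend to the mean-square deviation studied in~\cite{Gao} if, in addition, $\varepsilon\lambda^{-N}\le L^2$. Indeed, solving~\eqref{eq:dual} gives $\|\vw_n\|\le\|\vS_n\|+CL\|\vy\|$, so $\E\{\|\vw_n\|^4\}\le CL^5$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CL^{-5/2}$ to $\E\{\|\tw_n\|^2\}$.

\section{Discussion}

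Under the assumptions of Theorem~\ref{th:up}, the two ends of the trade-off are as follows. If $k\le L^{1/3}$ and $N$ is $L^{1/3}$ times a large enough power of $\ell$, the final error tends to zero and the error never exceeds its initial value by more than $o(1)$. By Corollary~\ref{cor}, no rule with a bounded peak improves the exponent $1/3$.

If the peak is unrestricted, $N=C(k\varrho+\ell^C)$ samples suffice. In case (I), this is the sample complexity $k\ln L$ of the batch LASSO once $k\ge\ell^C$. When the first term of $\mathcal E$ dominates, the squared error $k\ln L/N$ is also of the minimax order~\cite{RWY}.

These results are asymptotic. The powers of $\ln L$ are large and have not been optimized, and we report no simulations. The schedule is a proof of achievability, and we do not propose it for filters of moderate length.

\section{Conclusion}

For Gaussian inputs, a fixed noise level, a large initial gain and $k\le L^{0.48}$, we found the identification time of the scheduled $\ell_1$-RLS under a constraint on its error peak, up to logarithmic factors. The exact powers of the logarithm remain open.

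\appendices

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Split the columns into $2N$ classes according to $j$ modulo $2N$. Each class has $m\ge L/(4N)$ columns. In case (D), columns in the same class depend on input windows separated by at least $N$ samples. Stable Gaussian autoregressions are absolutely regular at a geometric rate~\cite{Mokkadem}. The law of each class is therefore within $CLe^{-cN}$, in total variation, of that of independent $\mathcal N(\bs 0,\mI_N)$ vectors. It suffices to prove (E1)--(E3) for $m$ independent columns, with failure probability $L^{-12}$, and to average over the classes.

Their sample covariance is within $C\sqrt{N/m}\le CL^{-0.01}$ of $\mI$~\cite[Ch.~9]{FoucartRauhut}. This gives (E1).

Now consider the sets $\{\vxi:\ve^\top\vxi\le x,\ \val^\top\vxi\in V\}$, where $V$ is an interval $U$ or a union $\bigcup_{|i|\le L^3}(U+2i)$. Which of $m$ given points lie in such a set is determined by the signs of $O(mL^3)$ affine functions of $2N+3$ parameters. There are thus at most $L^{CN}$ patterns. By the Vapnik--Chervonenkis inequality~\cite{DGL}, the probability that some empirical frequency deviates by more than $\nu_0$ is at most $8L^{CN}e^{-m\nu_0^2/32}$. We may take $\nu_0=CL^{-0.01}\sqrt\ell$.

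To weight the points by $\ve^\top\vxi$, with $\|\ve\|=1$, integrate over the levels $|x|\le\nu_0^{-1/2}$ and bound the tails by second moments. The error is $O(\sqrt{\nu_0})\le\nu$. This proves (E2). It also proves (E3): after scaling to $\eta=1$, a Fourier expansion shows that the Gaussian expectations differ from $|U|/2$ and $\bs 0$ by $O(e^{-\|\val\|^2})$, and the region $|\val^\top\vxi|>L^3$ is negligible.

In case (I), (E4) is the restricted isometry property of Gaussian matrices, valid for $n\ge C\bar k\ell$~\cite[Ch.~9]{FoucartRauhut}. In case (D), let $m_0$ be the order of the autoregression. After whitening, rows $m_0+1,\dots,n$ form a Toeplitz matrix generated by independent standard Gaussian variables. This is a submatrix of a Gaussian circulant matrix of size $M\le2L$. By~\cite[Thm.~4.1]{KMR}, any $n'$ fixed rows of such a matrix, divided by $\sqrt{n'}$, have restricted isometry constant of order $s$ at most $1/16$ with probability $1-L^{-12}$, provided that $n'\ge Cs\max(\ln^2s\,\ln^2M,\ell)$. The first $m_0$ rows have entries $O(\sqrt\ell)$, so they contribute $O(\bar k\ell)\|\vh\|^2=o(N)\|\vh\|^2$. A union bound over $n$ gives (E4).

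The vector $\vz$ is Gaussian, is independent of $\mX$, and has a covariance with spectrum in $[c,C]$. Gaussian tail bounds give $cN\le\|\mJ_n\vz\|^2\le CN$ and $\|\mX^\top\mJ_n\vz\|_\infty\le C\sqrt{N\ell}$. If $\|\vh\|_\star\le2$, then $|\vz^\top\mJ_n\mX\vh|\le C\sqrt{N\ell\bar k}\le CN/C_0$. This proves (E5) for large $C_0$.

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

We ignore the $\tO(1)$ values of $g$ at which a sign in~\eqref{eq:scalar} vanishes or a rounding below is ambiguous. Here and in Appendix~\ref{app:run}, we use the function
\[
\omega_\eta(x)=x^2-\langle x\rangle_\eta^2=\max_{m\in\Z}\,(4m\eta x-4m^2\eta^2).
\]
It is even, convex, and zero on $[-\eta,\eta]$. Therefore
\begin{equation}\label{eq:omega}
|x'|\le\max(|x|,\eta)\quad\Longrightarrow\quad\omega_\eta(x')\le\omega_\eta(x).
\end{equation}

\emph{A comparison principle.} Each step is a multiple of the next, so $F_i(g)$ lies in the lattice $\zeta_1+\dots+\zeta_i+2\zeta_i\Z$. Let $Q_i(x)$ be the point of this lattice nearest to $x$. The map $(x,F)\mapsto F+\zeta_{i+1}\sgn(x-F)$ is nondecreasing in $x$, and in $F$ on the lattice. It sends $(x,Q_i(x))$ to $Q_{i+1}(x)$, because $\zeta_{i+1}\in\{\zeta_i,\zeta_i/2\}$. The Fourier series of the sawtooth gives
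\begin{equation}\label{eq:fourier}
\big|\E\{gQ_i(\rho g)\}-\rho\big|\le\epsilon_i(\rho):=2\rho\sum_{m\ge1}e^{-\pi^2m^2\rho^2/(2\zeta_i^2)} .
\end{equation}
The region $|g|>G$ contributes $o^*(1)$ to all our expectations. Suppose that $1/2\le\rho=\tO(1)$, that $A_i\ge\rho$, and that $F_i(g)\ge Q_i(\rho g)$ on $(0,G]$. Then the last two inequalities hold at $i+1$, with $\rho$ lowered by $\epsilon_{i+1}(\rho)+o^*(1)$. The corresponding statement for upper bounds holds as well.

\emph{Lower bound.} During the unit steps, suppose that $F_i\ge1$ on $g>0$ for an odd index $i$, as is true for $i=1$. Then $A_i\ge\sqrt{2/\pi}$. Hence $F_{i+1}\ge0$ on $g>0$, and $F_{i+1}\ge2$ on $g>\sqrt{\pi/2}$. It follows that
\[
A_{i+1}\ge2\sqrt{2/\pi}\,e^{-\pi/4}>0.7
\]
and that $F_{i+2}\ge1$ on $g>0$. Thus $A_i\ge0.7$ for $i\le G$, and monotonicity gives $F_i(g)\ge\min(Q_i(0.7g),i)$ for $g>0$. The comparison principle applies from $i=G$ onward with $\rho=0.7$. Its losses sum to less than $0.01$ over the halvings, and to $o^*(1)$ over the steps of size $1/G$. Hence $A_i\ge1/2$ throughout.

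\emph{Final state.} Put $W_i=A_ig-F_i$, $V_i=A_{i-1}g-F_i$ and $b_i=A_i-A_{i-1}=-\E\{gV_i\}$. Then $\E W_i^2=\E V_i^2-b_i^2$.

Consider the $G^7$ steps of size $\zeta=1/G$. There $|V_{i+1}|=\big||W_i|-\zeta\big|$. Since $A_i/\zeta\ge G/2$, both $\E\langle W_i\rangle_\zeta^2$ and $\E\langle V_i\rangle_\zeta^2$ equal $\zeta^2/3+o^*(1)$. By~\eqref{eq:omega},
\[
\E\,\omega_\zeta(W_i)\le\E\,\omega_\zeta(W_{i-1})-b_i^2+o^*(1).
\]
Initially $\E W^2\le(G+1)^2$, so $\sum b_i^2\le4G^2$ and $\sum G|b_i|\le2G^{11/2}$.

Let $q_i=\sup_{|g|\le G}(|V_i|-\zeta)_+$. This quantity starts below $(G+1)^2$ and satisfies $q_{i+1}\le(q_i+G|b_i|-\zeta)_+$. The steps sum to $G^6$, so $q_i$ reaches zero. At that index $F_i=Q_i(A_{i-1}g)$ on $|g|\le G$, and \eqref{eq:fourier} gives $b_i=o^*(1)$. Hence $q_i$ stays at zero.

At the end of these steps, both comparison principles apply, with values of $\rho$ that differ by $o^*(1)$. They still differ by $o^*(1)$ after the remaining $O(\ln\ell)$ halvings. Thus $|Ag-F_T(g)|\le\theta+o^*(1)$ on $|g|\le G$.

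\section{Runs of Equal Steps}\label{app:run}

From now on, assume (E1)--(E5), $\varepsilon\ge L$ and $k\le\bar k$. The steps sum to at most $\sqrt N$, so \eqref{eq:alpha} gives $\|\val_n\|\le C\sqrt N$. If $\vw_n=\vv+\mX^\top\vbe$ with $\vbe=\mJ_n\vbe$, then \eqref{eq:dual} and (E1) give
\begin{equation}\label{eq:beta}
\vbe=L^{-1}\mJ_n(\vy-\mX\vv)+O\big(\nu\|\vbe\|+\nu\sqrt N/L\big).
\end{equation}

Consider a run of times $n_1<n\le n_2=n_1+m$, with $m=\tO(1)$ and a constant step $\eta\ge\mu$. Let $\val^\circ$ be zero or an earlier value of $\val$. We use three hypotheses.

(a) $\|\vw_{n_1}-\vu\|_\infty\le R\eta$, where $1\le R=\tO(1)$, the support of $\vu$ is rare, and $\|\vu\|_\star\le C$.

(b) There are $\kappa\le B^{-3}$ and scalars $c_n$ such that, outside a fixed thin set, the entries of $\vw_n-\mX^\top(\val_n-\val^\circ)$ are within $\kappa\eta$ of $c_n+2\eta\Z$.

(c) $\|\val_n-\val^\circ\|\ge2\ell\eta$ for $n_1\le n\le n_2$.

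Put $\vf_n=\mJ_n(\vy-\mX\vu)/L$ and $\vb_n=\vbe_n-\vf_n$. Call a time $n$ \emph{calm} if $|\vv_n|\le\eta$ outside a thin set.

\begin{lemma}\label{lem:run}
Under (a), $\|\vb_n\|+\|\vbe_n\|\le C(R+m)\eta$. Under (a)--(c), the following hold.

(i) If $n$ is calm, so are all later times of the run, and
\[
\|\vb_n\|+\|\mX(\vv_n-\vu)\|/L\le C\sqrt\kappa\,\eta+o^*(\eta).
\]
This bound uses (c) only before time $n$.

(ii) If $m>B^3R^2$, then $n_2$ is calm. For either sign $\varsigma$ and for $j$ outside a rare set, we have $\varsigma[\vv_{n_2}]_j\le\eta$ provided that $\varsigma\vxi_j^\top\vf_n\le\eta/4$ throughout the run.

(iii) If $m>B^3R^2$ and $\eta\ge B^3\mu$, then $|\vw_{n_2}|\le2\eta+|\vu|+\sum_n[\vp(\vf_n)+\vp(\vb_n)]$.
\end{lemma}

\begin{IEEEproof}
We have $\|\vf_n\|\le C\sqrt N/L\le C\ell^{-1/4}\eta$. Set $\hat\vd_n=\vv_n-\vu$ and $\vd_n=\hat\vd_n+\mX^\top\vb_n=\vw_n-\vu-\mX^\top\vf_n$. By~\eqref{eq:beta} and (E1),
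\begin{align}
\vb_n&=-\mJ_n\mX\hat\vd_n/L+O\big(\nu\|\vb_n\|+\nu\eta\big),\label{eq:b}\\
\|\vd_n\|_\av^2&=\|\hat\vd_n\|_\av^2-\|\vb_n\|^2+O\big(\nu\|\hat\vd_n\|_\av^2+\nu\eta^2\big).\label{eq:energy}
\end{align}
Also $\|\hat\vd_{n+1}\|_\av\le\|\vd_n\|_\av+2\eta$. These relations prove the first claim.

Each of $\vd_n$ and $\hat\vd_n$ is then of the form $\ve+\mX^\top\vbe$ with $\|\ve\|_\infty+\|\vbe\|=\tO(\eta)$. By~\eqref{eq:split}, its restriction to a thin set has $\|\cdot\|_\av=o^*(\eta)$. Let $\mathcal R$ be the union of the supports of $\vu$ and of the $\vp(\vb_n)$. This set is rare. Let $\mathcal T$ consist of $\mathcal R$ and of all $j$ such that $|\vxi_j^\top\vf_n|>\eta/4$ for some $n$. This set is thin by (E2).

(i) Let $\ve=\langle\mX^\top(\val_{n-1}-\val^\circ)+c_n\rangle_\eta$. By (E3), $\|\mX\ve\|/L=o^*(\eta)$, and $|[\ve]_j|<(1-\kappa)\eta$ except for a fraction $\kappa+o^*(1)$ of the taps. On the remaining taps, outside a thin set, calmness and (b) give $|[\hat\vd_n-\ve]_j|\le\kappa\eta$. Hence $\|\hat\vd_n-\ve\|_\av\le C\sqrt\kappa\,\eta+o^*(\eta)$, and the bound follows from~\eqref{eq:b}.

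In particular, $2B\|\vb_n\|\le\eta/4$, so $|\vxi_j^\top\vbe_n|\le\eta/2$ for $j\notin\mathcal T$. For these taps, $|[\vv_n]_j|\le\eta$ implies $|[\vv_{n+1}]_j|\le\eta$. All later exceptional sets are thus contained in the union of $\mathcal T$ and the first one.

(ii) Let $\Omega(\vd)=L^{-1}\sum_j\omega_\eta([\vd]_j)$. Outside $\mathcal T$, we have $|\hat\vd_{n+1}|\le\max(|\vd_n|,\eta)$. By~\eqref{eq:omega}, $\Omega(\hat\vd_{n+1})\le\Omega(\vd_n)+o^*(\eta^2)$. By (b), (c) and (E3), both $\|\langle\vd_n\rangle_\eta\|_\av^2$ and $\|\langle\hat\vd_n\rangle_\eta\|_\av^2$ equal $\eta^2(1/3+O(B^{-3}))$. Equation~\eqref{eq:energy} then gives
\[
\Omega(\vd_n)\le\Omega(\hat\vd_n)-\|\vb_n\|^2+CB^{-3}\eta^2 .
\]
Summing over the run yields $\sum\|\vb_n\|^2\le C(R^2+mB^{-3})\eta^2$. Therefore $\sum2B\|\vb_n\|\le CmB^{-1/2}\eta$.

Define $q_{n_1+1}=R\eta$ and $q_{n+1}=(q_n+2B\|\vb_n\|-3\eta/4)_+$. The last bound forces $q_n=0$ for some $n\le n_2$. For every tap,
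\begin{equation}\label{eq:queue}
\big(\varsigma[\vv_{n+1}]_j-\eta\big)_+\le\Big(\big(\varsigma[\vv_n]_j-\eta\big)_++\varsigma\vxi_j^\top\vbe_n-\eta\Big)_+ .
\end{equation}
Hence $\varsigma[\vv_n]_j\le\eta+q_n$ for each $j\notin\mathcal R$ that satisfies the condition in (ii). A time with $q_n=0$ is therefore calm. By (i), $q_n$ then stays at zero.

(iii) Here $2B\|\vf_n\|\le\eta/4$. By \eqref{eq:split}, \eqref{eq:queue} and induction,
\[
(|\vv_n|-\eta)_+\le q_n+|\vu|+\sum_{n_1<i<n}[\vp(\vf_i)+\vp(\vb_i)].
\]
Take $n=n_2$ and add $\mX^\top\vbe_{n_2}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:period}}\label{app:period}

We argue by induction on $i$ and carry two further statements.

(S1) The support of $\vu_i$ lies in a union of at most $4t_i$ sets of size $\bar k$. It is therefore rare.

(S2) For $i\ge1$, just before the $i$-th probe, $\val=\sum_{m<i}\big(Aa\vr_m/\|\vr_m\|+o(a)\big)$.

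Write $t=t_i$, $\vu=\vu_i$, $\vf=\vr_i/L$ and $\vd_0=\vf/\|\vf\|$.

\emph{1) The probe.} Let $i\ge1$. Hypothesis (a) holds with $R=4B^3$. All steps since time zero are multiples of $\mu$, so (b) holds with $\val^\circ=\bs 0$ and $\kappa=0$. By (S2) and~\eqref{eq:r}, we have $\vz^\top\val\ge cia\sqrt N$ before the probe, so $\|\val\|\ge ca$. The probe moves $\val$ by only $\tO(\mu)$, which gives (c).

Lemma~\ref{lem:run} now shows that $\vbe_t=\vf+o^*(\mu)$ and that
\begin{equation}\label{eq:state}
\vw_t-\vu=\ve+\mX^\top\vbe,\quad\|\ve\|_\infty+\|\vbe\|=\tO(\mu),\qquad|\vw_t|\le2\mu\ \text{ outside a thin set}.
\end{equation}
For $i=0$, we have $\vw_t=\mX^\top\val_t$ with $\val_t=\vf+O(\nu\|\vf\|)$, so \eqref{eq:state} holds as well. This proves the first claim of the lemma. Assume now that $i<I$.

By \eqref{eq:scales} and~\eqref{eq:state}, $|\vw_t|\le\nu a$ outside a rare set, and $\|\vy-\mX\vw_t\|/L\le\nu a$. For $n>t$, put $\vDe_n=\val_n-\val_t$ and $\vS_n'=\vS_n-\vS_t$. Then \eqref{eq:beta} gives
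\begin{equation}\label{eq:Delta}
\vw_n=\vw_t+\mX^\top\vDe_n-\vS_n',\qquad\vDe_n=\mJ_n\mX\vS_n'/L+O(\nu a+\nu\|\vDe_n\|).
\end{equation}

\emph{2) Three large steps.} We claim that, at the first step $n$ of the next burst,
\begin{equation}\label{eq:kick}
\vS_n'=a\sgn(\mX^\top\vd)\quad\text{outside a rare set},
\end{equation}
for a unit vector $\vd=\mJ_n\vd=\vd_0+o^*(1)$. For $i=0$, take $\vd=\val_t/\|\val_t\|$.

Let $i\ge1$, so that $\eta_{t+1}=\eta_{t+2}=\eta_{t+3}=a$. Put $g_j=\vxi_j^\top\vd_0$ and $\chi=\mu/\|\vf\|$. By~\eqref{eq:r}, $\chi$ is of order $\ell^{1/4}$. The probability $p_\chi=\Pr(|g|>\chi)$ is therefore $o^*(1)$, but at least $L^{-o(1)}$.

Prolong the probe by one fictitious step, and apply Lemma~\ref{lem:run}(i) to $\vv_t$ and to $\vw_t-\mu\vs_t$. Their difference is $\mX^\top\vbe_t-\mu\vs_t$. Hence $\mu\mX\vs_t/L=\vf+o^*(\mu)$, and \eqref{eq:Delta} gives $\vDe_{t+1}=(a/\chi)\vd_0+o^*(a)$. By~\eqref{eq:split}, there is a number $\epsilon=o^*(1)$ such that, outside a rare set,
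\begin{equation}\label{eq:layer}
\Big|\frac{[\vw_{t+1}]_j}{a}+[\vs_t]_j-\frac{g_j}{\chi}\Big|\le\frac\epsilon\chi,\qquad
\Big|\frac{\vxi_j^\top\vbe_t}{\mu}-\frac{g_j}{\chi}\Big|\le\frac\epsilon\chi .
\end{equation}

Consider such a tap with $g_j>\chi+\epsilon$. Then $\vxi_j^\top\vbe_t>\mu$, so $[\vs_t]_j=1$ unless $[\vv_t]_j<-\mu$. By Lemma~\ref{lem:run}(ii), outside a rare set this exception requires $\vxi_j^\top\vf_n<-\mu/4$ at some time $n$ of the probe. It thus requires $\vxi_j^\top(\vf-\vf_n)>5\mu/4$. Since $\vf_n=\mJ_n\vf$, we have $\|\vf-\vf_n\|\le\|\vf\|$. By (E2), the fraction of these taps is
\[
\tO\big(\Pr(g>5\chi/4)+\nu\big)=o^*(p_\chi).
\]
Negative values of $g_j$ are treated in the same way. The taps with $\big||g_j|-\chi\big|\le\epsilon$ also form a fraction $o^*(p_\chi)$.

The first bound in~\eqref{eq:layer} now shows that $[\vs_t+\vs_{t+1}]_j=2\sgn(g_j)1_{\{|g_j|>\chi\}}$, except for a fraction $o^*(p_\chi)$ of the taps. From (E2), \eqref{eq:sum} and~\eqref{eq:Delta}, we obtain
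\[
\vDe_{t+2}=2a\,\E\{|g|1_{\{|g|>\chi\}}\}\,\big(\vd_0+o^*(1)\big).
\]
Let $\vd$ be the direction of this vector. Its norm is $o^*(a)$ and at least $aL^{-o(1)}$. Outside a rare set, there are two cases.
\begin{itemize}
\item If $[\vs_t+\vs_{t+1}]_j=0$, then $[\vw_{t+2}]_j$ is within $\nu a$ of $\vxi_j^\top\vDe_{t+2}$. The taps with $|\vxi_j^\top\vDe_{t+2}|\le\nu a$ are rare by (E2). On the others, $[\vs_{t+2}]_j=\sgn(\vxi_j^\top\vd)$.
\item If $[\vs_{t+1}]_j=[\vs_t]_j$, then $[\vs_{t+2}]_j=-[\vs_t]_j$, because $\vxi_j^\top\vDe_{t+2}=o^*(a)$. Moreover, $[\vs_t]_jg_j\ge\chi-\epsilon$ by~\eqref{eq:layer}, and $\vxi_j^\top\vd=g_j+o^*(1)$. Thus $[\vs_t]_j=\sgn(\vxi_j^\top\vd)$.
\end{itemize}
In both cases the three signs sum to $\sgn(\vxi_j^\top\vd)$. This proves~\eqref{eq:kick}.

\emph{3) The burst.} Let $n$ be the time of the $m$-th step of the burst. Let $\pi_m$ be the fraction of taps for which $[\vS_n']_j\ne aF_m(\vxi_j^\top\vd)$. By~\eqref{eq:kick}, $\pi_1\le L^{-c}$. Since $F_m$ has $\tO(1)$ pieces, (E2), \eqref{eq:sum} and~\eqref{eq:Delta} give
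\[
\vartheta_m:=\|\vDe_n/a-A_m\vd\|\le\ell^C(\pi_m+\nu).
\]
Outside a rare set, a new disagreement requires $|A_m\vxi_j^\top\vd-F_m(\vxi_j^\top\vd)|\le2B\vartheta_m+\nu$. As $A_m\ge1/2$, this confines $\vxi_j^\top\vd$ to $\tO(1)$ intervals of length $O(B\vartheta_m+\nu)$. By (E2),
\[
\pi_{m+1}\le\ell^C(\pi_m+L^{-c}),
\]
with constants that do not depend on $m$. Since $\ell^{CT}=L^{o(1)}$, all the $\pi_m$ and $\vartheta_m$ are at most $L^{-c/2}$.

Let $\vw'$ be the weight vector at the end of the burst. By Lemma~\ref{lem:scalar}, $|\vw'|\le2\theta a$ outside a thin set. The steps since time $t$ sum to $o(Ba)$, and $\vDe_n=Aa\vd_0+o^*(a)$. Hence \eqref{eq:state} and~\eqref{eq:split} give
\begin{equation}\label{eq:after}
|\vw'-\bar\vu|\le2Ba+\vp_1,\qquad|\bar\vu-\vu|\le2ABa+\vp(Aa\vd_0),
\end{equation}
where $\vp_1$ is $\bar k$-sparse and $\|\vp_1\|_\star=o^*(\tau)$.

\emph{4) The shrinkage.} By~\eqref{eq:after}, hypothesis (a) holds with $R=\tO(1)$ and the reference vector $\soft_{6ABa}(\vw')$. During the shrinkage and the descent, all steps since time $t$ are multiples of the current step $\eta$. By~\eqref{eq:state}, hypothesis (b) holds with $\val^\circ=\val_t$ and $\kappa=2\mu/\eta\le B^{-3}$.

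The first time of the shrinkage is calm, and here $\kappa=o^*(1)$. Initially $\|\vDe_n\|\ge a/2-o(a)$. By induction on time, Lemma~\ref{lem:run}(i) gives $\|\vbe_n\|=o^*(a)$, which in turn preserves (c). In particular, $2B\|\vbe_n\|\le\theta a/2$. Let $\vw''$ be the weight vector at the end of the shrinkage. Iterating~\eqref{eq:queue}, and using $H\ge12Ba$, we obtain
\begin{equation}\label{eq:shrink}
|\vw''|\le2\theta a+(|\vw'|-H/2)_++\sum_n\vp(\vbe_n)\le2\theta a+(|\bar\vu|-H/3)_++\vp_2,
\end{equation}
where $\vp_2=\vp_1+\sum_n\vp(\vbe_n)$ satisfies $\|\vp_2\|_\star=o^*(\tau)$. By~\eqref{eq:after},
\begin{equation}\label{eq:support}
(|\bar\vu|-H/3)_+\le|\vu|+\vp(Aa\vd_0).
\end{equation}

\emph{5) The descent.} For the run with step $\eta$, take $R=4$, and take as reference vector $\soft_{4\eta}$ of the weight vector just before the run. For the first run, (a) follows from \eqref{eq:shrink} and~\eqref{eq:support}. Under (a), the vectors $\vf_n$, $\vb_n$ and $\vbe_n$ of a run have norms summing to $O(B^6\eta)$. The sum over all runs is
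\[
O(B^6\theta a)=o(a\ell^{-b}).
\]
Hypothesis (c) is therefore preserved. By Lemma~\ref{lem:run}(iii), each reference vector is bounded in absolute value by the preceding one plus $\sum_n[\vp(\vf_n)+\vp(\vb_n)]$. This preserves (a).

After the last run, the same thresholding produces $\vu_{i+1}$. The added vectors have total $\|\cdot\|_\star$-norm $o(\tau\ell^{-b})$. With~\eqref{eq:shrink}, this proves the first inequality of~\eqref{eq:period}. Counting their supports and using~\eqref{eq:support} proves (S1) for $i+1$.

During the shrinkage and the descent, the steps sum to $H+o(a)$, and $\val$ moves by $o(a\ell^{-b})$. This proves (S2) for $i+1$. With \eqref{eq:split} and~\eqref{eq:after}, it also proves the second inequality of~\eqref{eq:period}. Finally, $\|\vS_n'\|_\infty\le Pa$ for $t\le n\le t_{i+1}$, so \eqref{eq:Delta} and~\eqref{eq:state} give $\|\vw_n-\vu\|_\av=\tO(a)$.

\end{document}
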